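# Minimax limits for percentile-based effects and their heterogeneity in pooled nested case–control studies with uncalibrated assays

Claude

*Autonomous unpublished manuscript*

## Summary

Biomarkers in a pooled nested case–control (NCC) study are often measured on scales that differ between cohorts, and are therefore categorized within each cohort. We determine how much such a study can reveal. We use a rare-disease model with independent sampling, a fixed number of markers, and $K$ cohorts of $n$ cases, each with its own unknown increasing assay distortions. The target is the proportion of cases below given control percentiles. If this proportion has Hölder smoothness $s\ge1$ near the cutpoint, the minimax error for every $n$ and $K$ is of order

$$(Kn)^{-1/2}+[\,n\min\{n,\log(eK)\}]^{-s/2}.$$

A rank estimator attains this rate, and no estimator improves on it even if the distortions are only additive shifts. We also find the detection boundary for heterogeneity. For $s>1$, the lack of calibration is asymptotically harmless when $K\ll n^{s-1}(\log n)^s$. Beyond this threshold, for homogeneous effects and $s\ge2$, one additional central batch restores the pooled rate if and only if its size is at least of order $Kn/(n\log n)^{1/2}$.

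*Keywords:* Batch effects; Calibration; Heterogeneity; Minimax rate; Nested case–control sampling; Pooled studies; Study-specific quantiles.

## 1. Introduction

A single cohort seldom yields enough cases of a rare cancer to assess a biomarker. Consortia are formed in the expectation that $K$ cohorts will reduce the error by a factor of $K^{1/2}$, and will show whether an effect is shared. Laboratories, specimen types and assay runs, however, put the measurements on different scales.

This article is motivated by Liu *and others* (2013), who developed penalized partial likelihood methods to estimate effects and identify heterogeneous ones in a pooled NCC study of ovarian cancer. They named the use of serum or plasma as a possible source of heterogeneity, and standardized each marker within cohort. Their theory concerns a fixed number of cohorts and log-linear effects. We ask what can be learned about average and heterogeneous effects when the scales are unknown, the dose–response curve is unspecified, and the number of cohorts or batches is arbitrary.

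Two remedies are in common use. The first is to calibrate local measurements against a reference laboratory (Sloan *and others*, 2021). The second is to use study-specific quantiles (Smith-Warner *and others*, 2006), or percentiles of the control distribution (Janes and Pepe, 2009; Huang *and others*, 2013). It leaves one unknown distribution function per cohort as a nuisance parameter. Recent higher-order corrections for many nuisance parameters (Bonhomme *and others*, 2024; Beyhum *and others*, 2026) treat likelihoods with a finite-dimensional parameter per unit.

The closest mathematical results concern binomial mixtures. Given its percentile, the rank of one case among the controls is binomial. For learning a mixing distribution from independent counts based on $n$ trials, Tian *and others* (2017) and Vinayak *and others* (2019) obtained Wasserstein rates of the same form as our second term with $s=1$.

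Those results do not settle the present problem, because all cases in a cohort share the same controls. Their joint ordering has exponentially many patterns and carries information beyond the moments that binomial counts identify. For example, the ordering of only two cases and two controls distinguishes a null effect from every other curve (Lehmann, 1951). We show that, in the worst case, neither these patterns nor the raw measurements improve the rate. To our knowledge, the minimax rates and thresholds below are new.

Our estimator uses unbiased estimation of an approximating polynomial, an idea developed by Lepski *and others* (1999) and Cai and Low (2011). Our main lower bound adapts a device for constructing functions with equal higher-order autocorrelations (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003).

Section 2 describes the methods and states their properties. Section 3 gives analytical comparisons, and Section 4 discusses limitations. Proofs are in the Appendix.

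## 2. Rank-based approaches for pooled NCC studies

Each of $K$ cohorts contributes $n$ cases and $mn$ controls, and $N=Kn$. A "cohort" may be any group measured on one scale, including an assay batch. There are $q$ markers. Among controls in cohort $k$, measured marker $l$ has an unknown continuous distribution function $F_{kl}$. Write $F_k(z)=\{F_{k1}(z_1),\dots,F_{kq}(z_q)\}$. This vector of percentiles is unaffected by increasing distortions of the markers. The hazard is

$$\lambda_k(t\mid Z)=\lambda_{0k}(t)\,r_k\{F_k(Z)\},$$

with $r_k$ unspecified.

We adopt the large-cohort, rare-disease model in which the marker distribution is the same in all risk sets of a cohort. Formally, all subjects are independent, and within a cohort the controls are identically distributed, as are the cases. Let $R_k$ be the distribution function of the percentile vector of a case. For a fixed cutpoint $u\in(0,1)^q$, the parameters of interest are

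$$\theta_k=R_k(u),\qquad \bar\theta=K^{-1}\sum_k\theta_k,\qquad \tau^2=K^{-1}\sum_k(\theta_k-\bar\theta)^2 .$$

For one marker, $R_k'$ is the normalized relative risk $r_k$. The relative risk above versus below the cutpoint is $u(1-\theta_k)/\{(1-u)\theta_k\}$. For several markers, values of $R_k$ give the case probabilities in a cross-classification by quantiles.

Fix $s\ge1$, $L\ge2$ and a cube $I=u+[-\delta,\delta]^q\subset(0,1)^q$, and let $|\cdot|$ denote the $\ell_1$ norm. We assume throughout that each $R_k$ belongs to the following class $\mathcal R$. On $I$, its partial derivatives through order $\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with constant $L$ and exponent $s-\lceil s\rceil+1$. Nothing is assumed outside $I$. For one marker, $s=1$ means that the relative risk is bounded near the cutpoint, and $s=2$ means that it is also Lipschitz there.

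### 2.1 *Effect estimation*

Fix an integer $S\ge s$, and put $A=S+2$ and $\nu=\lfloor mn/q\rfloor$. Call a positive odd integer $d$ *admissible* if $4Ad\le\nu-1$. With $T_d$ the Chebyshev polynomial of degree $d$, define

$$\kappa_l(t)=d\left\{\frac{T_d(t-u_l)}{d(t-u_l)}\right\}^{2A}P_l\{d(t-u_l)\}.\tag{2.1}$$

Here $P_l$ is the polynomial of degree less than $S$ determined by

$$\int_0^1\kappa_l(t)(t-u_l)^a\,dt=1\{a=0\},\qquad a=0,\dots,S-1.\tag{2.2}$$

Let $b_j$ be the density of the $j$th of $\nu$ uniform order statistics. These densities form a basis for polynomials of degree less than $\nu$. Hence there are unique weights with $\kappa_l=\sum_{j=1}^\nu w_{lj}b_j$, and they sum to one.

Divide the controls of cohort $k$ into $q$ groups of size $\nu$, discarding any remainder, and assign one group to each marker. For $j=(j_1,\dots,j_q)$, let $\hat p_k(j)$ be the fraction of cases for which every marker $l$ is at most the $j_l$th order statistic in its assigned group. Form

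$$\sum_j w_j\,\hat p_k(j),\qquad w_j=\prod_{l=1}^q w_{lj_l},\tag{2.3}$$

and let $\hat\theta_k(d)$ be the average of (2.3) over the $q$ cyclic assignments of groups to markers. This statistic depends only on within-cohort ranks.

Define

$$\Lambda=\min\{n,\log(eK)\},\qquad \Delta=(n\Lambda)^{-s/2}.$$

Take $d$ to be the largest odd integer not exceeding $c_0(n\Lambda)^{1/2}$, where the small constant $c_0$ is specified in the Appendix. The proposed estimator is

$$\hat\theta=K^{-1}\sum_k\hat\theta_k(d).\tag{2.4}$$

This choice of $d$ is admissible for all $n$ above a constant. For smaller $n$, set $\hat\theta_k=1/2$.

### 2.2 *Detection of heterogeneous effects*

Compute the cohort estimates separately from two disjoint halves of each cohort, obtaining $\hat\theta_k'$ and $\hat\theta_k''$ with averages $\hat\theta'$ and $\hat\theta''$. We reject homogeneity for large values of

$$Q=K^{-1}\sum_k(\hat\theta_k'-\hat\theta')(\hat\theta_k''-\hat\theta''),\tag{2.5}$$

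a split-sample version of the statistic of Cochran (1954).

### 2.3 *Theoretical properties*

Positive constants $c,C$ may depend on $m,q,u,\delta,L,s,S$, but not on sample sizes or on the unknown distributions.

The lower bounds already hold in a *shift submodel*. There, the markers are independent with a known smooth positive control density $f$, and only the first affects risk. Cohort $k$ adds an unknown constant $a_k$ to the first marker and makes no other distortion. We take $f$ to be standard normal when $\log(eK)\le n$, and otherwise the fixed density $f_0$ of Appendix A.3. The lower bounds apply to all procedures that use the raw measurements.

**THEOREM 2.1** For all $n,K\ge1$ and $s\ge1$:

(a. Upper bound) The estimator (2.4) satisfies $\{E(\hat\theta-\bar\theta)^2\}^{1/2}\le C(N^{-1/2}+\Delta)$.

(b. Lower bound) Every estimator of $\bar\theta$ has maximum mean absolute error at least $c(N^{-1/2}+\Delta)$ over the shift submodel with $R_1=\dots=R_K$.

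(c. Identification) Let $q=1$. Over pairs $R,R^*\in\mathcal R$ that give the same distribution for the ordering of a cohort's cases and controls, the supremum of $|R(u)-R^*(u)|$ lies between $cn^{-s}$ and $Cn^{-s}$.

When $s=1$, the minimax error is of order $(n\Lambda)^{-1/2}$. Thus, if the relative risk is only known to be bounded, $K$ uncalibrated cohorts are worth about $\min\{n,\log(eK)\}$ calibrated ones.

For $s>1$, let

$$\xi_k=\hat R_k(u)-R_k(u)-\sum_l\partial_lR_k(u)\{\hat G_{kl}(u_l)-u_l\}.$$

Here $\hat R_k$ and $\hat G_{kl}$ are the empirical distribution functions of the true percentiles of the cases and of the retained controls. Put $K^*=n^{s-1}(\log n)^s$.

**THEOREM 2.2** Let $s>1$ and $n\to\infty$.

(a. No loss from pooling) If $K/K^*\to0$, then

$$\hat\theta-\bar\theta=K^{-1}\sum_k\xi_k+o_p(N^{-1/2}).\tag{2.6}$$

In particular, for one marker with a fixed common curve $R$ and $\theta=R(u)$,

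$$N^{1/2}(\hat\theta-\theta)\to_d \mathcal N\{0,\ \theta(1-\theta)+R'(u)^2u(1-u)/m\}.$$

(b. Sharpness) If $K/K^*\to\infty$, then $N^{1/2}$ times the minimax mean absolute error tends to infinity.

The limit in (a) is that of the empirical estimator when all $N$ cases and their controls are measured on one scale (Hsieh and Turnbull, 1996).

**THEOREM 2.3** Let $K\ge2$, $s\ge1$, $0<\alpha<1/2$ and $\rho=n^{-1/2}K^{-1/4}+\Delta$. For constants that may also depend on $\alpha$:

(a. Detection) The test $Q>C_1\rho^2$ has level at most $\alpha$ when $\tau=0$, and power at least $1-\alpha$ when $\tau\ge C_2\rho$.

(b. Impossibility) In the shift submodel, every test of $R_1=\dots=R_K$ against $\tau\ge c\rho$ has maximal type I and type II errors summing to at least $1-\alpha$.

Finally, suppose that an additional *central batch*, indexed by $0$, contains $M$ cases and $mM$ controls. Its scale is also unknown. Let $d$ be the largest odd integer not exceeding $c_0'(n\log n)^{1/2}$, for a small constant $c_0'$, and let $d_0$ be the largest not exceeding $M^{1/2}$. Define

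$$\tilde\theta=K^{-1}\sum_{k=1}^K\hat\theta_k(d)+\hat\theta_0(d_0)-\hat\theta_0(d).\tag{2.7}$$

**THEOREM 2.4** Let $s\ge2$, $R_0=R_1=\dots=R_K$, $n\to\infty$ and $K/K^*\to\infty$. Put $M^*=N/(n\log n)^{1/2}$.

(a. Sufficiency) If $M/M^*$ is bounded away from zero, $\tilde\theta$ has root mean squared error $O(N^{-1/2})$. If $M/M^*\to\infty$, it satisfies (2.6).

(b. Necessity) If $M/M^*\to0$, then $N^{1/2}$ times the minimax mean absolute error tends to infinity, even for normal controls and additive shifts.

## 3. Analytical comparisons

### 3.1 *The usual analysis by study-specific quantiles*

Take one marker and suppose that $j=(mn+1)u$ is an integer. The usual estimator averages $\hat p_k(j)$ over cohorts. For a common curve $R$, its expectation is $\int b_jR$.

If $R$ is twice continuously differentiable near $u$, the bias is $R''(u)u(1-u)/(2mn)+o(n^{-1})$. If the relative risk jumps at $u$, the bias is of order $n^{-1/2}$. Neither bias decreases as cohorts are added. Table 1 compares the resulting ranges of $K$ with those in Section 2.3.

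Table 1. *Largest order of $K$ for which the worst-case error is $O(N^{-1/2})$*

| Smoothness | Usual estimator | Estimator (2.4), best possible |
|---|---|---|
| $s=1$ | $1$ | $1$ |
| $s=2$ | $n$ | $n(\log n)^2$ |
| $s=4$ | $n$ | $n^3(\log n)^4$ |

### 3.2 *Why additive shifts are already the hardest case*

Consider the relative risks $1\pm\varepsilon\sin\{\omega(x-x_0)\}$, where $x_0$ is the cutpoint. Being above the cutpoint is harmful under one and protective under the other. The curves differ by a translation of half a period.

A cohort determines its own shift only to accuracy $n^{-1/2}$. For normal controls, the information about the sign therefore decays like $\exp(-c\omega^2/n)$. For a suitable control density, it vanishes exactly once $\omega$ exceeds a multiple of $n$. These two facts produce the two terms in $\Lambda$. Since the control distribution is known up to its shift, the obstruction applies equally when markers are standardized by their mean and standard deviation.

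## 4. Discussion

Within our model, the results show when calibration matters. For a few large cohorts and $s>1$, within-cohort ranks lose nothing to first order. For many small batches, unknown scales limit both estimation and the detection of heterogeneity. Under homogeneity and $s\ge2$, a central batch holding a vanishing share of the cases removes the limit on estimation.

Several restrictions remain. We assume equal cohort sizes, a fixed number of markers, and a marker distribution that does not vary across risk sets. The lower bounds concern a nonparametric curve at a fixed cutpoint, and need not apply to a correctly specified log-linear model. The constants have not been optimized and we report no simulations, so a practical choice of $d$ needs further study.

## Appendix: Proofs

Write $t_j=j/(\nu+1)$, coordinatewise for a multi-index, and $\|X\|_a=(E|X|^a)^{1/a}$. The symbol $\lesssim$ hides constants of the kind described in Section 2.3. Whenever an admissible $d$ exists, $\nu$ is of order $n$.

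### A.1 *The weights*

We omit the marker index in this subsection.

**LEMMA A.1** The kernel (2.1) is well defined. For admissible $d$,

$$|\kappa(t)|\lesssim d(1+d|t-u|)^{-A}\quad(0\le t\le1),\qquad |w_j|\lesssim e^{Cd^2/n}\frac dn(1+d|t_j-u|)^{-A}.$$

Vinayak *and others* (2019) give a related bound on Bernstein coefficients. We need the localization in $j$ and the absence of an extra polynomial factor.

*Proof.* For odd $d$, $|T_d(x)|=|\sin(d\arcsin x)|$. This is at most $\min(1,d|x|)$ on $[-1,1]$, and at least $2d|x|/\pi$ for $|x|\le1/d$.

In the variable $d(t-u)$, equations (2.2) therefore form a linear system whose Gram matrix has bounded entries. Its smallest eigenvalue is bounded below, as is seen by restricting the integral to $[-\delta,\delta]$. So $P$ exists and has bounded coefficients, which gives the first inequality.

Put $\mu=\nu-1$ and $D=2Ad\le\mu/2$. For $a\in\{0,A\}$, the polynomial $p_a(t)=(t-u)^a\kappa(t)$ has degree at most $D$ and is $O(d^{1-a})$ on $[0,1]$. Fix $0<h<\mu$ and set

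$$x=h/\mu,\qquad g=1-x+xe^{i\vartheta},\qquad t=xe^{i\vartheta}/g,\qquad y=2\{x(1-x)\}^{1/2}|\sin(\vartheta/2)|.$$

Expanding $\kappa=\sum_jw_jb_j$ and extracting a Fourier coefficient gives

$$\nu w_{h+1}\binom\mu h x^h(1-x)^{\mu-h}=\frac1{2\pi}\int_{-\pi}^{\pi}g^\mu\kappa(t)e^{-ih\vartheta}\,d\vartheta.\tag{A.1}$$

We have $|g|^2=1-y^2$. Since $g(t-u)=x(1-u)e^{i\vartheta}-u(1-x)$, we also have $|t-u|\ge|x-u|$.

Bernstein's inequality states that a polynomial of degree at most $D$, bounded by one on $[0,1]$, has modulus at most $\max_\pm|2t-1\pm2\{t(t-1)\}^{1/2}|^D$ at complex $t$. Multiplied by $g$, the two expressions inside this modulus become $\{x^{1/2}e^{i\vartheta/2}\pm i(1-x)^{1/2}\}^2$. Both have modulus at most $1+y$. Applying the inequality to $p_a$,

$$|x-u|^a|g^\mu\kappa(t)|\lesssim d^{1-a}(1-y^2)^{(\mu-D)/2}(1+y)^D\le d^{1-a}\exp(2D^2/\mu-\mu y^2/8).$$

The integral of $e^{-\mu y^2/8}$ over $\vartheta$ is at most $C\{\mu x(1-x)\}^{-1/2}$. By Stirling's formula, the binomial probability in (A.1) is at least $c\{\mu x(1-x)\}^{-1/2}$. Hence

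$$\nu|w_{h+1}|\,|x-u|^a\lesssim d^{1-a}e^{2D^2/\mu}.$$

This also holds for $h=0$ and $h=\mu$, because $\nu w_1=\kappa(0)$ and $\nu w_\nu=\kappa(1)$. Combine $a=0$ and $a=A$, and use $|x-t_{h+1}|\lesssim1/\nu$. ∎

### A.2 *One cohort*

Put $\gamma=\min(s-1,1/2)$, and set $\xi_k=0$ when $s=1$. We omit the cohort index.

**LEMMA A.2** For admissible $d$,

$$E\hat\theta(d)=\int R(t)\prod_l\kappa_l(t_l)\,dt=R(u)+O(d^{-s}),\tag{A.2}$$

$$\operatorname{sd}\{\hat\theta(d)-\xi\}\lesssim e^{Cd^2/n}\,n^{-1/2}(d^{-1}+n^{-1/2})^\gamma.\tag{A.3}$$

*Proof.* It suffices to treat one assignment of control groups, with $\hat G_l$ in $\xi$ computed from the group assigned to marker $l$. Averaging over assignments then gives the result.

Let $U_{(j)}$ be the vector of control order statistics on the percentile scale. Almost surely, $\hat p(j)=\hat R(U_{(j)})$. The coordinates of $U_{(j)}$ are independent with densities $b_{j_l}$, which proves the first equality in (A.2).

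The difference between $R$ and its Taylor polynomial of degree $\lceil s\rceil-1$ at $u$ is $O(|t-u|^s)$ on $I$. The same bound holds outside $I$, where both functions are bounded and $|t-u|\ge\delta$. The second equality now follows from (2.2) and Lemma A.1.

For (A.3), call $j$ *inner* if $t_j\in u+[-\delta/2,\delta/2]^q$, and *outer* otherwise. With $W=e^{Cd^2/n}$, Lemma A.1 gives

$$\sum_j|w_j|(1+d|t_j-u|)\lesssim W,\qquad\sum_{j\text{ outer}}|w_j|\lesssim Wd^{1-A}.\tag{A.4}$$

*Inner indices.* Put $e_j=|t_j-u|+n^{-1/2}$. We prove the following mean-square form of the representation of Bahadur (1966):

$$\|\hat p(j)-R(t_j)-\xi\|_2\lesssim n^{-1/2}e_j^\gamma.\tag{A.5}$$

Beta moments give $\|U_{(j)}-t_j\|_4\lesssim n^{-1/2}$. Also $|R(v)-R(t_j)|\lesssim|v-t_j|$ for all $v\in[0,1]^q$, since $|v-t_j|\ge\delta/2$ outside $I$. Together with the conditional binomial variance, this proves (A.5) for $s=1$.

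For $s>1$, the variable in (A.5) is the sum of

$$D_1=(\hat R-R)(U_{(j)})-(\hat R-R)(u),$$

$$D_2=R(U_{(j)})-R(t_j)-\nabla R(u)'(U_{(j)}-t_j),$$

$$D_3=\sum_l\partial_lR(u)\{U_{(j_l)}-t_{j_l}+\hat G_l(u_l)-u_l\}.$$

Given the controls, $D_1$ is centered. Its variance is at most $n^{-1}$ times the case probability of the symmetric difference of two rectangles, and this probability is $O(|U_{(j)}-u|)$. So $\|D_1\|_2^2\lesssim e_j/n$.

Hölder continuity of the gradient gives

$$|D_2|\lesssim|U_{(j)}-t_j|\,(|U_{(j)}-t_j|+|t_j-u|)^\gamma$$

when $U_{(j)}\in I$. The bound is trivial otherwise. So $\|D_2\|_2\lesssim n^{-1/2}e_j^\gamma$.

For $D_3$, consider one marker and condition on $H=\nu\hat G(u)$. The event $|H-\nu u|>\delta\nu/2$ has exponentially small probability and contributes negligibly. If $j\le H$, then $U_{(j)}/u$ is the $j$th of $H$ uniform order statistics. With $G=H+1-j$, the conditional mean of $U_{(j)}$ is $u-uG/(H+1)$ and its variance is $O(G/\nu^2)$. The expression in braces therefore has conditional mean

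$$G\{1/\nu-u/(H+1)\}+O(1/\nu)=O\{G(1+|H-\nu u|)/\nu^2+1/\nu\}.$$

For $j>H$, the same bounds hold by reflection, with $G=j-H$. Since $\|G\|_4\lesssim\nu e_j$ and $\|H-\nu u\|_4\lesssim\nu^{1/2}$, we obtain $\|D_3\|_2^2\lesssim e_j/n$. This proves (A.5).

By (A.4) and Minkowski's inequality, the standard deviation of $\sum_{j\text{ inner}}w_j\{\hat p(j)-\xi\}$ obeys the bound in (A.3).

*Outer indices.* Let $V=\sum_{j\text{ outer}}w_j\hat p(j)$. Replacing one case changes $V$ by $O(Wd^{1-A}/n)$.

Now replace one control in the group for marker $l$. The old and new order statistics interlace. With the other indices fixed, the absolute changes in $\hat p(j)$ therefore sum to at most one over $j_l$. Hence $V$ changes by at most the sum, over the other indices, of $\max_{j_l}|w_j|1\{j\text{ outer}\}$. By Lemma A.1 this is $O(Wd^{2-A}/n)$.

Since $A\ge3$, the Efron–Stein inequality gives $\operatorname{sd}(V)\lesssim W/(dn^{1/2})$. The same bound holds for $\xi\sum_{j\text{ outer}}w_j$. As $\sum_jw_j=1$, this completes the proof. ∎

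### A.3 *Two curves that cannot be distinguished*

Let $f_0$ be a strictly positive Schwartz density whose Fourier transform is supported in $[-1,1]$. To construct one, square a nonzero real Schwartz function with Fourier support in $[-1/2,1/2]$, normalize, and convolve with the standard normal density $\phi$.

In all lower bounds, markers $2,\dots,q$ are independent and have no effect. A curve $R$ for the first marker then yields the joint curve $R(t_1)\prod_{l>1}t_l$. This changes separations and Hölder bounds for perturbations only by constants, so we take $q=1$.

Put $B=(m+1)n+1$. We place independent priors with density $f$ on the shifts $a_k$. A lower bound under these priors is also a lower bound for the maximum over shifts.

**LEMMA A.3** Let $f$ be $\phi$ or $f_0$. For every $\omega$ above a constant, there are $R_+,R_-\in\mathcal R$ with $R_-(u)-R_+(u)\ge c\omega^{-s}$ whose marginal laws $\mathbb P_\pm$ for one cohort satisfy the following.

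1. If $f=f_0$ and $\omega>B$, then $\mathbb P_+=\mathbb P_-$.
2. If $f=\phi$, their total variation distance is at most $Ce^{-\omega^2/(2B)}$.

*Proof.* Let $F$ be the distribution function of $f$, and put $x_0=F^{-1}(u)$ and $\varepsilon=c_1\omega^{1-s}$. Before shifting, give the cases a density proportional to

$$f(x)[1\pm\varepsilon\sin\{\omega(x-x_0)\}].$$

Two integrations by parts show that, uniformly in $x$,

$$J(x):=\int_{-\infty}^xf(z)\sin\{\omega(z-x_0)\}\,dz=-\omega^{-1}f(x)\cos\{\omega(x-x_0)\}+O(\omega^{-2}).$$

The curves are

$$R_\pm(t)=\frac{t\pm\varepsilon J\{F^{-1}(t)\}}{1\pm\varepsilon J(\infty)}.$$

They differ at $u$ by $2\varepsilon f(x_0)/\omega+O(\varepsilon\omega^{-2})$, as required.

The $a$th derivative of $J$ is $O(\omega^{a-1})$, and $F^{-1}$ is smooth on $I$. Thus the $a$th derivative of $R_\pm(t)-t$ is $O(c_1\omega^{a-s})$ on $I$. Interpolating between orders $\lceil s\rceil-1$ and $\lceil s\rceil$ bounds its Hölder norm by $Cc_1$. So $R_\pm\in\mathcal R$ for small $c_1$.

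For the vector $z$ of all measurements in a cohort, put

$$h_z(a)=f(a)\prod_{\text{all }i}f(z_i-a),\qquad \Pi_\pm(a)=\prod_{\text{cases }i}[1\pm\varepsilon\sin\{\omega(z_i-a-x_0)\}].$$

Up to a normalizing constant, the marginal density of $z$ is

$$\int_{\mathbb R}h_z\Pi_\pm=\int_0^{2\pi/\omega}H_z\Pi_\pm,\qquad H_z(a)=\sum_{j\in\mathbb Z}h_z(a+2\pi j/\omega).$$

The functions $\Pi_\pm$ are positive and periodic, and $\Pi_-(a)=\Pi_+(a+\pi/\omega)$. They therefore have the same integral over a period.

If $f=f_0$, the Fourier transform of $h_z$ is supported in $[-B,B]$. By Poisson summation, $H_z$ is constant when $\omega>B$. This proves the first claim.

If $f=\phi$, then $h_z$ is proportional to a normal density with variance $1/B$ and some mean $a_z$. Poisson summation gives

$$H_z(a)\propto1+2\sum_{j\ge1}\zeta^{j^2}\cos\{j\omega(a-a_z)\},\qquad\zeta=e^{-\omega^2/(2B)}.$$

We may assume $\zeta\le1/10$. The two unnormalized densities then have ratio $1+O(\zeta)$, uniformly in $z$. Integrating over $z$ shows the same for their normalizing constants. This proves the second claim. ∎

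Given $\alpha>0$, take $\omega=C(n\Lambda)^{1/2}$ with $C$ large. Use $f=\phi$ if $\log(eK)\le n$, and $f=f_0$ otherwise. Lemma A.3 gives

$$R_-(u)-R_+(u)\ge c\Delta,\qquad K\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\alpha.\tag{A.6}$$

We use Le Cam's two-point bound (see Tsybakov, 2009). If two laws have total variation distance at most $1/2$ and their target values differ by $h$, every estimator has mean absolute error at least $h/8$ under one of them.

### A.4 *Proof of Theorem 2.1*

The upper bounds are trivial for bounded $n$, since $\Delta\ge n^{-s}$. Otherwise put $\eta=1/(24S)$. Choose $c_0$ so that $d$ is admissible and the exponential factor in (A.3) is at most $(eK)^\eta$. Since $d$ is of order $(n\Lambda)^{1/2}$, Lemma A.2 gives

$$|E\hat\theta_k-\theta_k|\lesssim\Delta,\qquad\operatorname{sd}(\hat\theta_k-\xi_k)\lesssim n^{-1/2}K^\eta n^{-\gamma/2}.\tag{A.7}$$

We claim that $K^\eta n^{-\gamma/2}\lesssim1+K^{1/4}n^{1/2}\Delta$. This is immediate if $K^\eta\le n^{\gamma/2}$. Otherwise, $s-1\le2s\gamma$ implies $n^{(s-1)/2}\le K^{2s\eta}$, and so

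$$K^{1/4}n^{1/2}\Delta\ge K^{1/4-2s\eta}\{\log(eK)\}^{-s/2}\ge cK^\eta,$$

because $(2s+1)\eta\le1/8$. Consequently,

$$\operatorname{sd}(\hat\theta_k)\lesssim n^{-1/2}+K^{1/4}\Delta.\tag{A.8}$$

Averaging over the independent cohorts proves (a).

For (b), the bound $c\Delta$ follows from (A.6) with $\alpha=1/2$. For the other term, set all shifts to zero and compare $R(t)=t$ with

$$R^{(b)}(t)=t+bt(1-t).\tag{A.9}$$

The chi-squared divergence for $N$ cases is $(1+b^2/3)^N-1$. Taking $b=cN^{-1/2}$ gives the bound $cN^{-1/2}$.

For (c), take an admissible $d$ of order $n$. Equal distributions of the ordering give equal expectations of $\hat\theta_k(d)$, so (A.2) proves the upper bound. The ordering does not depend on the shift, so the lower bound follows from the first claim of Lemma A.3. ∎

### A.5 *Proof of Theorem 2.2*

Note that $N\Delta^2=K/(n^{s-1}\Lambda^s)$.

Under (a), this tends to zero. Indeed, either $K\le n^{(s-1)/2}$, or $\Lambda$ is of order $\log n$. Also $K\le n^{2(s-1)}$ eventually, so $K^\eta\le n^{\gamma/6}$. By (A.7), the remainder in (A.2) and the average of the remainders in (A.3) are both $o(N^{-1/2})$, which proves (2.6). For one marker, $K^{-1}\sum_k\xi_k$ is a linear combination of two independent centered binomial proportions. The normal limit follows.

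Under (b), $N\Delta^2\to\infty$. If $K\le n^{2s}$, this follows from $\Lambda\lesssim\log n$. Otherwise it follows from $n^{s-1}\le K^{1/2}$ and $\Lambda\le\log(eK)$. Now apply Theorem 2.1(b). ∎

### A.6 *Proof of Theorem 2.3*

For bounded $n$, part (a) is trivial for large enough constants. Otherwise, let $\tau_1^2$ be the empirical variance across cohorts of the means $E\hat\theta_k'$, and let $v=\max_k\operatorname{var}(\hat\theta_k')$. By (A.7) and (A.8), $|\tau_1-\tau|\lesssim\Delta$ and $v/K^{1/2}\lesssim\rho^2$.

The two halves are independent, and centering across cohorts is an orthogonal projection. Hence

$$EQ=\tau_1^2,\qquad\operatorname{var}(Q)\le(2v\tau_1^2+v^2)/K\lesssim\rho^2\tau_1^2+\rho^4.$$

Chebyshev's inequality proves (a).

For (b), first compare $R_+$ in every cohort with the configuration having $R_-$ in $\lfloor K/2\rfloor$ cohorts and $R_+$ in the rest. By (A.6), the latter has $\tau\ge c\Delta$, and the total variation distance is at most $\alpha$.

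Next use the random-sign method (Ingster and Suslina, 2003), with all shifts zero. Pair the cohorts and assign the parameters $(b,-b)$ or $(-b,b)$ in (A.9), independently and with equal probability. Give any unpaired cohort the parameter zero. Every such configuration has $\tau\ge cb$. Relative to $R_k(t)=t$ for all $k$, the mixture satisfies

$$1+\chi^2\le\{\cosh(2nb^2/3)\}^{K/2}\le\exp(Kn^2b^4/9).$$

For $b=cn^{-1/2}K^{-1/4}$ with $c$ small, the total variation distance is at most $\alpha$. The construction with the larger separation proves (b). ∎

### A.7 *Proof of Theorem 2.4*

Here $\gamma=1/2$ and $K/\{n(\log n)^2\}\to\infty$.

(a) Choose $c_0'$ so that the exponential factor in (A.3) is at most $n^{1/8}$ in the $K$ small cohorts. The average of $\hat\theta_k(d)-\xi_k$ then has standard deviation $O(N^{-1/2}n^{-1/8})$.

Since $M\ge cM^*$, we have $d^2/M\to0$. Both $d$ and $d_0$ are thus admissible for the central batch, and their exponential factors are bounded. By (A.3),

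$$\operatorname{sd}\{\hat\theta_0(d_0)-\hat\theta_0(d)\}\lesssim(Md)^{-1/2}.$$

The kernel (2.1) does not depend on the batch size, so $E\hat\theta_0(d)=E\hat\theta_k(d)$ for every $k$. The bias of $\tilde\theta$ is therefore that of $\hat\theta_0(d_0)$. It is $O(M^{-s/2})$, and hence $O\{(Md)^{-1/2}\}$. Finally, $(Md)^{-1/2}$ is of order $N^{-1/2}(M^*/M)^{1/2}$. Both claims follow.

(b) Fix any $b>0$, and put $h=bN^{-1/2}$, $\omega^2=3B\log n$ and $x_0=\Phi^{-1}(u)$. Let $\psi$ be a real Schwartz function with $\psi(0)=1$ and Fourier support in $[-2,-1]\cup[1,2]$. Define

$$g_0(x)=h\omega\psi'\{\omega(x-x_0)\},\qquad g=g_0-\int g_0\phi.$$

We compare the case densities $\phi$ and $(1+g)\phi$. The controls are standard normal, the $K$ cohorts have standard normal shifts, and the central batch has no shift.

The Fourier transform of $g_0$ vanishes on $(-\omega,\omega)$ and has $L^1$ norm $O(h\omega)$. Hence its convolution with a normal density of variance $v$ satisfies

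$$\sup_x|(g_0*\phi_v)(x)|\lesssim h\omega e^{-v\omega^2/2}.\tag{A.10}$$

In particular, $\int g_0\phi=O(h\omega e^{-\omega^2/2})$. Integration by parts shows that the perturbed curve has $R(u)-u=h\{\phi(x_0)+o(1)\}$. On $I$, the $a$th derivative of $R(t)-t$ is $O(h\omega^a)$. Since $K/K^*\to\infty$, we have $h\omega^s\to0$. Thus, eventually, $1+g>0$ and $R\in\mathcal R$.

Put $\sigma^2=\int g^2\phi\lesssim h^2\omega$. The chi-squared divergence for the central batch is $(1+\sigma^2)^M-1$. It tends to zero, because $M\sigma^2\lesssim b^2M/M^*$.

For one small cohort, with case measurements $Y_i$ and shift $a$, the likelihood ratio is

$$E_0\Big[\prod_{i=1}^n\{1+g(Y_i-a)\}\ \Big|\ \text{data}\Big],$$

where $E_0$ refers to the unperturbed model. Expand the product. Given the data, $a$ is normal with variance $1/B$. By (A.10), the terms of degree one therefore contribute $O(nh\omega n^{-3/2})$.

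Before conditioning, the $g(Y_i-a)$ are independent and centered. The terms of degree at least two have total squared $L^2$ norm

$$(1+\sigma^2)^n-1-n\sigma^2\le(n\sigma^2)^2,$$

where we used $n\sigma^2\to0$. Conditioning cannot increase this norm. The sum of the chi-squared divergences of the $K$ cohorts is thus at most a constant times

$$K\{h^2\omega^2/n+(nh^2\omega)^2\}=b^2\omega^2/n^2+b^4\omega^2/K\to0.$$

The total variation distance for the whole study tends to zero. By Le Cam's bound, the lower limit of $N^{1/2}$ times the minimax error is at least $cb$. Since $b$ is arbitrary, (b) follows. ∎
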